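\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cov}{\mathrm{cov}_n}
\newcommand{\vect}{\mathrm{vec}\,}
\newcommand{\vecd}{\mathrm{vecd}^{\circ}}
\newcommand{\matd}{\mathrm{matd}^{\circ}}
\newcommand{\oP}{o_{\mathrm P}(1)}
\newcommand{\Freg}{\mathcal{F}_{\mathrm{reg}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
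\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bDel}{\boldsymbol{\Delta}}

\title{\sc An Elementary Proof for $R$-Estimation\\ in Asymmetric Independent Component Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Independent Component Analysis (ICA), the mixing matrix can be estimated from the marginal ranks of the residuals, with no need for density estimation or for symmetric sources. \citet{hm2015} showed that the resulting one-step $R$-estimator is root-$n$ consistent and asymptotically normal, and that it is semiparametrically efficient at its reference density. Their proof combines uniform local asymptotic normality, H\'ajek's representation theorems, Le Cam's third lemma, an asymptotic linearity argument imported from the symmetric case, and a general theorem on invariance and efficiency. We give a short, self-contained proof that calls on none of these. A variance inequality replaces the rank statistic with a sample covariance of smooth functions, Gronwall's inequality shows that the error stays small at neighbouring parameter values, and Taylor's formula gives the expansion. Efficiency follows from a direct projection. The only limit theorems needed are the law of large numbers and the central limit theorem for i.i.d.\ variables.
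\end{abstract}

\noindent{\it Keywords and phrases:} Independent Component Analysis, ranks, $R$-estimation, asymptotic linearity, contiguity, semiparametric efficiency.

\section{Introduction}

\subsection{Rank-based Independent Component Analysis}

In the independent component model, an observation is an unknown linear mixture of $k$ independent sources with unspecified densities. An efficient estimator of the mixing matrix can deal with those $k$ nuisances in two ways. It can estimate them, as in \citet{cb2006}. It can also eliminate them by means of ranks, in which case efficiency is reached at a chosen $k$-tuple of densities and root-$n$ consistency is retained at others. \citet{ip2011} took the second route for symmetric sources, using signed ranks. \citet{hm2015} removed the symmetry assumption by using ordinary ranks. Their main result is their Proposition~3.1 (we quote the numbering of the arXiv version), which gives the limit distribution of a one-step $R$-estimator and asserts its efficiency.

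That result rests on a long chain of arguments. Uniform local asymptotic normality (ULAN) is adapted from \citet{opt2016}, who verify the conditions of \citet{s1985}. The rank statistics are represented by sums of independent variables through exact scores, antiranks, and several results of \citet{hs1967}. Le Cam's third lemma identifies their shift under local alternatives. For asymptotic linearity, the reader is referred to the symmetric case in \citet{ip2011}. Efficiency is deduced from the invariance theorem of \citet{hw2003}. General linearity results, such as those of \citet{s2001} and \citet{haw2015}, address one link of this chain and leave the others in place. The invariance approach has been developed further by \citet{hwz2026}. We know of no shorter treatment of the theorem itself.

We show here that a single approximation can replace most of the chain. Each entry of the rank statistic is a sample covariance of two vectors which, at the true parameter value, are independent and exchangeable. Its mean square is thus controlled by the product of their second moments. We may therefore pass \emph{directly} from rank scores to smooth, compactly supported functions of the residuals, and for such functions the required expansion is Taylor's formula. It remains to see that the approximation error is still small at neighbouring parameter values. This follows from Gronwall's inequality, with no expansion of likelihood ratios. Asymptotic representation, asymptotic linearity, and the values of the cross-information quantities all come out of this one calculation. For efficiency, only the location and scale scores of the sources have to be projected out.

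Several ingredients are classical, and we reprove them because each takes only a few lines. The two lemmas of Appendix~\ref{app:expansion} are versions of the permutation variance formula and of the convergence of approximate scores; see \citet{hs1967}. Regularizing a score and controlling the error by contiguity is a familiar device in the literature on asymptotic linearity that began with \citet{j1969}; see, for instance, \citet{chp2011}. The discretization argument is Le Cam's, in the form given by \citet{k1987}. The efficient score of ICA appears, under other normalizations, in \citet{ac1997} and \citet{cb2006}. Our use of Gronwall's inequality is an asymptotic analogue of Skorohod's principle that an exponentially integrable logarithmic derivative implies quasi-invariance; see \citet{b2010}. The contribution of this note is the short proof assembled from these ideas.

Sections~\ref{sec:central} and~\ref{sec:Rest} contain the statements. The Appendix contains all the proofs.

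\subsection{Notation, identification, and assumptions}\label{sec:notation}

Under $\Prob^{(n)}_{\bmu,\bL;g}$, the observations are
\[
\bX_i=\bmu+\bL\bZ_i,\qquad i=1,\dots,n,
\]
where the vectors $\bZ_i=(Z_{i1},\dots,Z_{ik})'$ are i.i.d.\ and have independent components with densities $g=(g_1,\dots,g_k)$. These densities are strictly positive and have median zero. The mixing matrix $\bL$ belongs to the set $\mathcal M_k^1$ of representatives introduced by \citet{ip2011}. All we use about $\mathcal M^1_k$ is that it consists of invertible matrices and is open in the set of $k\times k$ matrices with unit diagonal. The operator $\vecd$ stacks the off-diagonal entries of a matrix, column by column, and $\matd(\btau)$ is the matrix with zero diagonal such that $\vecd(\matd(\btau))=\btau$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, a prime for transposition, and a dot for differentiation.

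Let $\Freg$ be the class of $k$-tuples $g$ as above such that, for each $j$,
\begin{enumerate}
\item[(A1)] $g_j$ is absolutely continuous, with location score $\varphi_{g_j}:=-\dot g_j/g_j$;
\item[(A2)] the functions $z$, $\varphi_{g_j}(z)$, and $z\varphi_{g_j}(z)$ belong to $L^2(g_j):=L^2(g_j(z)\dd z)$.
\end{enumerate}
These are conditions (A3) and (A4) of \citet{hm2015}, under which they establish ULAN and which give a meaning to their cross-information quantities. Denote by $G_j$ the distribution function of $g_j$, by $\alpha_{g_j}$ its mean, and put $J_{g_j}:=\varphi_{g_j}\circ G_j^{-1}$. If an absolutely continuous function and its derivative are both integrable, the derivative integrates to zero. Applying this to $g_j$, $zg_j$, and $wg_j$ yields
\begin{equation}\label{eq:parts}
\E[\varphi_{g_j}(Z_{1j})]=0,\qquad \E[Z_{1j}\varphi_{g_j}(Z_{1j})]=1,\qquad \E[\dot w(Z_{1j})]=\E[w(Z_{1j})\varphi_{g_j}(Z_{1j})]
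\end{equation}
for every $w\in C_c^\infty(\R)$.

The estimator depends on a reference density $f\in\Freg$, for which we use the corresponding notation $F_j$, $\alpha_{f_j}$, $J_{f_j}$. Of $f$, but not of the actual density $g$, we also require that
\begin{enumerate}
\item[(A3)] each $J_{f_j}$ is the difference of two monotone square-integrable functions on $(0,1)$.
\end{enumerate}
This is (A5) of \citet{hm2015}. They leave the square-integrability of the two parts implicit, but it is a hypothesis of the lemma of \citet{hs1967} on which they rely. It cannot simply be omitted: changing $J_{f_j}$ at the points $1/(n+1)$ keeps it a difference of monotone functions, and can make the extreme scores arbitrarily large.

\section{Contiguity and rank-based central sequences}\label{sec:central}

Fix $\bmu\in\R^k$, $\bL\in\mathcal M^1_k$, and $f,g\in\Freg$, with $f$ satisfying (A3). Probabilities are computed under $\Prob^{(n)}_{\bmu,\bL;g}$, and limits are taken as $n\to\infty$.

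\subsection{Contiguity without likelihood expansions}

Let $\bH_n$ be a bounded sequence of nonrandom $k\times k$ matrices. For $n$ large enough, put
\begin{equation}\label{eq:local}
\bL_n:=\bL(\bI+n^{-1/2}\bH_n)\qquad\text{and}\qquad \bY_i:=\bL_n^{-1}(\bX_i-\bmu)=(\bI+n^{-1/2}\bH_n)^{-1}\bZ_i .
\end{equation}
Thus $\bZ:=(\bZ_1,\dots,\bZ_n)$ is the sample of residuals at $\bL$, and $\bY:=(\bY_1,\dots,\bY_n)$ the sample of residuals at $\bL_n$. The first proposition says that what is unlikely for $\bZ$ is unlikely for~$\bY$.

\begin{proposition}\label{prop:transfer}
There is a constant $c$, depending only on $g$ and $\sup_n\|\bH_n\|$, such that, for all Borel sets $\mathcal E_n\subset\R^{kn}$,
\[
\limsup_{n}\Prob[\bY\in\mathcal E_n]\le c\,\Big(\limsup_n\Prob[\bZ\in\mathcal E_n]\Big)^{1/2}.
\]
\end{proposition}

\subsection{Asymptotic representation and linearity}

For two sequences of $n$ real numbers, write $\cov(x_i,y_i):=n^{-1}\sum_{i=1}^n(x_i-\bar x)(y_i-\bar y)$. For a sample $\bz=(\bz_1,\dots,\bz_n)\in\R^{kn}$, let $R_{ij}:=\#\{l: z_{lj}\le z_{ij}\}$ be its marginal ranks, and let $\bT(\bz)$ be the matrix with zero diagonal and off-diagonal entries
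\[
T_{rs}(\bz):=n^{1/2}\cov\Big(J_{f_r}\Big(\frac{R_{ir}}{n+1}\Big),\,F_s^{-1}\Big(\frac{R_{is}}{n+1}\Big)\Big).
\]
For invertible $\bM$, put $\bT_{\bM}:=\bT(\bM^{-1}\bX_1,\dots,\bM^{-1}\bX_n)$. Ranks are not affected by shifts, so $\bT_{\bL_n}=\bT(\bY)$. Define the $k^2\times k(k-1)$ matrix $\bB_{\bM}$ by $\bB_{\bM}\btau=\vect(\bM^{-1}\matd(\btau))$. The rank-based central sequence of \citet{hm2015} is
\[
\bDel_{\bM;f}:=\bB_{\bM}'\,\vect\bT_{\bM}.
\]

With $U$ uniform on $(0,1)$, the \emph{cross-information quantities} are, for $r\ne s$,
\begin{align*}
\gamma^*_{rs}(f,g)&:=\E\big[J_{f_r}(U)J_{g_r}(U)\big]\,\Cov\big(F_s^{-1}(U),G_s^{-1}(U)\big),\\
\rho^*_{rs}(f,g)&:=\E\big[F_r^{-1}(U)J_{g_r}(U)\big]\,\E\big[J_{f_s}(U)G_s^{-1}(U)\big].
\end{align*}
Let $\bG_{f,g}$ be the $k^2\times k^2$ matrix that maps $\vect\bH$ to the $\mathrm{vec}$ of the matrix with zero diagonal and off-diagonal entries
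\[
\gamma^*_{rs}(f,g)H_{rs}+\rho^*_{sr}(f,g)H_{sr}.
\]
Put $\bGam^*_{\bL;f,g}:=\bB_{\bL}'\bG_{f,g}\bB_{\bL}$ and $\bGam^*_{\bL;f}:=\bGam^*_{\bL;f,f}$.

Finally, for $\bz\in\R^k$, let $\bpsi(\bz)$ be the matrix with zero diagonal and off-diagonal entries
\[
\psi_{rs}(\bz):=J_{f_r}(G_r(z_r))\,\big(F_s^{-1}(G_s(z_s))-\alpha_{f_s}\big),
\]
and put $\bPsi_n:=n^{-1/2}\sum_{i=1}^n\bpsi(\bZ_i)$. Each $\psi_{rs}(\bZ_1)$ is a product of two independent centered factors. Hence it is centered, and it is uncorrelated with $\psi_{pq}(\bZ_1)$ unless $\{p,q\}=\{r,s\}$. Its variance is $\gamma^*_{rs}(f,f)$. By (\ref{eq:parts}), applied to $f$, its covariance with $\psi_{sr}(\bZ_1)$ is $1=\rho^*_{sr}(f,f)$. Therefore
\begin{equation}\label{eq:clt}
\Cov\big(\vect\bpsi(\bZ_1)\big)=\bG_{f,f}\qquad\text{and}\qquad \bB_{\bL}'\vect\bPsi_n\overset{\mathcal L}{\longrightarrow}\mathcal N(\mathbf 0,\bGam^*_{\bL;f}).
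\end{equation}

The next proposition contains both asymptotic representation (take $\bH_n=\mathbf 0$) and asymptotic linearity.

\begin{proposition}\label{prop:expansion}
For $\bL_n$ as in (\ref{eq:local}),
\begin{equation}\label{eq:expansion}
\vect\bT_{\bL_n}=\vect\bPsi_n-\bG_{f,g}\vect\bH_n+\oP .
\end{equation}
\end{proposition}

Following \citet{k1987}, call a sequence of random invertible matrices $\tilde\bL_n$ \emph{locally asymptotically discrete} if, for every $c$, the number of its possible values within distance $cn^{-1/2}$ of $\bL$ stays bounded as $n\to\infty$. Rounding to a grid of mesh $n^{-1/2}$ produces this property.

\begin{corollary}\label{cor:random}
If $\tilde\bL_n=\bL+O_{\mathrm P}(n^{-1/2})$ is locally asymptotically discrete, then (\ref{eq:expansion}) holds with $\tilde\bL_n$ in place of $\bL_n$ and $n^{1/2}\bL^{-1}(\tilde\bL_n-\bL)$ in place of $\bH_n$.
\end{corollary}

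\subsection{Semiparametric efficiency}\label{sec:eff}

We recall the standard definitions \citep[Section~3.4]{bkrw1993}; see also \citet[Section~25.4]{vdv1998}. A path of densities $p_t$ for one observation has \emph{score} $h$ if $(\sqrt{p_t}-\sqrt{p_0})/t\to\frac12h\sqrt{p_0}$ in $L^2$ as $t\downarrow0$. The \emph{nuisance tangent space} $\mathcal T$ at $(\bmu,\bL,f)$ is the closed linear span of the scores of those paths along which only the location and the component densities vary. The \emph{efficient score} $\boldsymbol\ell^*$ is the score for $\vecd(\bL)$ minus its orthogonal projection on $\mathcal T$. Its covariance matrix $\bI^*$ is the \emph{efficient information}, and $(\bI^*)^{-1}$ is the semiparametric bound. An estimator is \emph{semiparametrically efficient} if it is asymptotically linear with influence function $(\bI^*)^{-1}\boldsymbol\ell^*$.

\begin{proposition}\label{prop:score}
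If $g=f$, the efficient score is $\bB_{\bL}'\vect\bpsi(\bZ_1)$, and the efficient information is $\bGam^*_{\bL;f}$.
\end{proposition}

\section{$R$-estimation of the mixing matrix}\label{sec:Rest}

\subsection{One-step $R$-estimators}

Assume that, under $\Prob^{(n)}_{\bmu,\bL;g}$,
\begin{enumerate}
\item[(C1)] $\tilde\bL_n\in\mathcal M_k^1$ is a root-$n$ consistent and locally asymptotically discrete estimator of $\bL$;
\item[(C2)] $\hat\gamma^*_{rs}$ and $\hat\rho^*_{rs}$ are consistent estimators of $\gamma^*_{rs}(f,g)$ and $\rho^*_{rs}(f,g)$, for all $r\ne s$.
\end{enumerate}
Let $\hat\bGam_n$ be obtained by substituting these estimators into $\bGam^*_{\bL;f,g}$. The one-step $R$-estimator $\hat\bL_n$ has unit diagonal and is defined by
\begin{equation}\label{eq:onestep}
\vecd(\hat\bL_n):=\vecd(\tilde\bL_n)+n^{-1/2}\hat\bGam_n^{-1}\bDel_{\tilde\bL_n;f}
\end{equation}
(and arbitrarily if $\hat\bGam_n$ is singular). We can now state the theorem of \citet{hm2015}.

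\begin{proposition}\label{prop:main}
Let $\bmu\in\R^k$, $\bL\in\mathcal M_k^1$, and $f,g\in\Freg$, with $f$ satisfying (A3) and $\bGam^*_{\bL;f,g}$ invertible. Assume (C1) and (C2). Then, under $\Prob^{(n)}_{\bmu,\bL;g}$,
\begin{enumerate}
\item[(i)] $n^{1/2}\vecd(\hat\bL_n-\bL)=(\bGam^*_{\bL;f,g})^{-1}\bB_{\bL}'\vect\bPsi_n+\oP$, and
\[
n^{1/2}\vecd(\hat\bL_n-\bL)\overset{\mathcal L}{\longrightarrow}\mathcal N_{k(k-1)}\Big(\mathbf 0,\ (\bGam^*_{\bL;f,g})^{-1}\,\bGam^*_{\bL;f}\,(\bGam^{*\,\prime}_{\bL;f,g})^{-1}\Big);
\]
\item[(ii)] if $g=f$, the covariance matrix in (i) is $(\bGam^*_{\bL;f})^{-1}$, and $\hat\bL_n$ is semiparametrically efficient.
\end{enumerate}
\end{proposition}

Three remarks relate this statement to the arXiv version of the original one.

First, the invertibility of $\bGam^*_{\bL;f,g}$ is tacit there, since its inverse appears in the conclusion. The condition is easily made explicit. If $\bL^{-1}\matd(\btau)$ is a diagonal matrix $\mathbf D$, then $\bL\mathbf D$ has zero diagonal, so that $\mathbf D=\mathbf 0$. Thus $\btau\mapsto\vecd(\bL^{-1}\matd(\btau))$ is a bijection, and $\bGam^*_{\bL;f,g}$ is invertible if and only if $\gamma^*_{rs}\gamma^*_{sr}\ne\rho^*_{rs}\rho^*_{sr}$ for all $r\ne s$. For $g=f$, by (\ref{eq:parts}) and the Cauchy--Schwarz inequality, this means that at most one source is Gaussian.

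Second, we have corrected some misprints. The last factor of the covariance matrix needs a transpose, because $\bGam^*_{\bL;f,g}$ is in general not symmetric. The first factor of $\rho^*_{rs}$ involves the score of $g_r$, not that of $f_r$. That factor and the indices in $\bG_{f,g}$ are written here as in (3.2)--(3.4) of \citet{ip2011}.

Third, the original assumes that $\hat\gamma^*_{rs}$ and $\hat\rho^*_{rs}$ are locally asymptotically discrete. This is not needed.

\subsection{Estimating the cross-information quantities}

Assumption (C2) can always be met once (C1) holds. It is enough to take difference quotients, in the manner of \citet{kve1972}. Let $\be_1,\dots,\be_k$ be the canonical basis of~$\R^k$.

\begin{corollary}\label{cor:cross}
Assume (C1). For $r\ne s$, let $\tilde\bL_n^{rs}:=\tilde\bL_n(\bI+n^{-1/2}\be_r\be_s')$. Then the entries $(r,s)$ and $(s,r)$ of $\bT_{\tilde\bL_n}-\bT_{\tilde\bL_n^{rs}}$ are consistent for $\gamma^*_{rs}(f,g)$ and $\rho^*_{rs}(f,g)$, respectively.
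\end{corollary}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:transfer}}

For $\bz\in\R^k$, put $\bphi(\bz):=(\varphi_{g_1}(z_1),\dots,\varphi_{g_k}(z_k))'$ and
\[
\ell_{\bA}(\bz):=\bphi(\bz)'\bA\bz-\mathrm{tr}\,\bA=\mathrm{tr}\big[\bA'\big(\bphi(\bz)\bz'-\bI\big)\big].
\]
If $\|\bA\|\le1/2$, the vector $(\bI+\bA)^{-1}\bZ_1$ has density
\[
p_{\bA}(\bz):=\det(\bI+\bA)\prod_{j=1}^kg_j\big((\bz+\bA\bz)_j\big).
\]
The argument of each $g_j$ in $p_{t\bA}(\bz)$ is affine in $t$. Hence, for every $\bz$, the function $t\mapsto p_{t\bA}(\bz)$ is positive and absolutely continuous on $[0,1]$, and, for almost all $t$,
\begin{equation}\label{eq:derivative}
\partial_t\log p_{t\bA}(\bz)=-\ell_{\bA_t}(\bz+t\bA\bz),\qquad\text{where }\ \bA_t:=\bA(\bI+t\bA)^{-1}.
\end{equation}
Note that $\|\bA_t\|\le2\|\bA\|$.

Take $\bA=n^{-1/2}\bH_n$, with $n$ large, and let
\[
q_n(t):=\Prob\big[(\bI+t\bA)^{-1}\bZ\in\mathcal E_n\big]=\int_{\mathcal E_n}\prod_{i=1}^np_{t\bA}(\bz_i)\,\dd\bz_1\cdots\dd\bz_n .
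\]
Then $q_n(0)=\Prob[\bZ\in\mathcal E_n]$ and $q_n(1)=\Prob[\bY\in\mathcal E_n]$. For all $t\in[0,1]$,
\[
\Big|\sum_{i=1}^n\ell_{\bA_t}(\bZ_i)\Big|\le W_n:=2\sup_l\|\bH_l\|\cdot\Big\|n^{-1/2}\sum_{i=1}^n\big(\bphi(\bZ_i)\bZ_i'-\bI\big)\Big\|.
\]
Write $\prod_ip_{t\bA}(\bz_i)-\prod_ip_{\mathbf 0}(\bz_i)$ as the integral of its derivative, which is given by (\ref{eq:derivative}), and integrate over $\mathcal E_n$. By Tonelli's theorem, for every $m\ge0$,
\begin{align*}
q_n(t)&\le q_n(0)+\int_0^t\E\big[W_n\,\mathbf 1\{(\bI+\theta\bA)^{-1}\bZ\in\mathcal E_n\}\big]\dd\theta\\
&\le q_n(0)+\E(W_n-m)^++m\int_0^tq_n(\theta)\,\dd\theta .
\end{align*}
Gronwall's inequality yields $q_n(1)\le e^m\{q_n(0)+\E(W_n-m)^+\}$.

By (A2) and (\ref{eq:parts}), the summands in $W_n$ are centered and square-integrable. So $\E W_n^2$ is bounded, and $W_n$ converges in distribution to the norm $W$ of a Gaussian vector. Consequently, $\E(W_n-m)^+\to\E(W-m)^+\le e^{-2m}\E e^{2W}$. With $q:=\limsup_nq_n(0)$, we obtain
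\[
\limsup_nq_n(1)\le e^mq+e^{-m}\E e^{2W}.
\]
Choose $e^m=q^{-1/2}$, or let $m\to\infty$ if $q=0$. The result follows, with $c=1+\E e^{2W}$.\qed

\subsection{Proofs of Proposition~\ref{prop:expansion} and Corollary~\ref{cor:random}}\label{app:expansion}

\begin{lemma}\label{lem:variance}
Let $\xi$ and $\zeta$ be independent random vectors in $\R^n$, $n\ge2$, each with exchangeable square-integrable entries. Then $\E[n\,\cov(\xi_i,\zeta_i)^2]\le2\,\E\xi_1^2\,\E\zeta_1^2$.
\end{lemma}

\begin{proof}
Let $\bQ:=\bI_n-n^{-1}\mathbf 1\mathbf 1'$, so that $n\,\cov(\xi_i,\zeta_i)=\xi'\bQ\zeta$. By exchangeability, $\E[\xi\xi']$ is a linear combination of $\bI_n$ and $\mathbf 1\mathbf 1'$, so $\bQ\,\E[\xi\xi']\bQ=\lambda\bQ$ for some $\lambda$. Taking traces gives $(n-1)\lambda=\E\|\bQ\xi\|^2\le n\E\xi_1^2$. By independence, $\E(\xi'\bQ\zeta)^2=\lambda\E\|\bQ\zeta\|^2\le2n\,\E\xi_1^2\,\E\zeta_1^2$.
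\end{proof}

\begin{lemma}\label{lem:scores}
Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $(0,1)$, and let $R_n$ be the rank of $U_1$ among $U_1,\dots,U_n$. If $J$ is a difference of monotone square-integrable functions, then $J(R_n/(n+1))\to J(U_1)$ in $L^2$.
\end{lemma}

\begin{proof}
By linearity, and by taking positive and negative parts, we may assume that $J$ is monotone and nonnegative. Put $\xi_n:=J(R_n/(n+1))$ and $\xi:=J(U_1)$. Almost surely, $R_n/(n+1)\to U_1$ and $J$ is continuous at $U_1$, so $\xi_n\to\xi$. By Fatou's lemma, $\liminf\E[\xi_n\xi]\ge\E\xi^2$. By monotonicity, $\E\xi_n^2=n^{-1}\sum_iJ^2(i/(n+1))\le(1+n^{-1})\E\xi^2$. Hence $\E(\xi_n-\xi)^2\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Fix $r\ne s$. For $u\in L^2(g_r)$ and $v\in L^2(g_s)$, define
\begin{align*}
S_{u,v}(\bz)&:=n^{1/2}\cov\big(u(z_{ir}),v(z_{is})\big),\qquad \bz\in\R^{kn},\\
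D_{u,v}&:=(\bH_n)_{rs}\,\E[(u\varphi_{g_r})(Z_{1r})]\,\Cov\big(Z_{1s},v(Z_{1s})\big)\\
&\qquad+(\bH_n)_{sr}\,\E[(v\varphi_{g_s})(Z_{1s})]\,\Cov\big(Z_{1r},u(Z_{1r})\big).
\end{align*}
By (A2), $D_{u,v}$ is continuous in $(u,v)$, uniformly in $n$.

The functions $a:=J_{f_r}\circ G_r$ and $b:=F_s^{-1}\circ G_s-\alpha_{f_s}$ are centered elements of $L^2(g_r)$ and $L^2(g_s)$. Their sample means are $O_{\mathrm P}(n^{-1/2})$, so $S_{a,b}(\bZ)=(\bPsi_n)_{rs}+\oP$. Moreover, $D_{a,b}=\gamma^*_{rs}(f,g)(\bH_n)_{rs}+\rho^*_{sr}(f,g)(\bH_n)_{sr}$. We thus have to show that
\begin{equation}\label{eq:goal}
T_{rs}(\bY)-S_{a,b}(\bZ)+D_{a,b}=\oP .
\end{equation}
Let $\eta>0$ and $0<\varepsilon<1$. Choose $u,v\in C_c^\infty(\R)$ within distance $\varepsilon$ of $a$ and $b$ in $L^2(g_r)$ and $L^2(g_s)$, respectively. Below, $c$ denotes constants that do not depend on $n$, $\varepsilon$, or $\eta$.

\smallskip
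{\it Step 1: from ranks to smooth functions.} Let $\xi_i:=J_{f_r}(R_{ir}/(n+1))$ and $\zeta_i:=F_s^{-1}(R_{is}/(n+1))-\alpha_{f_s}$, where the ranks are those of $\bZ$. By bilinearity,
\[
T_{rs}(\bZ)-S_{u,v}(\bZ)=n^{1/2}\cov\big(\xi_i-u(Z_{ir}),\,\zeta_i\big)+n^{1/2}\cov\big(u(Z_{ir}),\,\zeta_i-v(Z_{is})\big).
\]
In each term, the first vector is a permutation-equivariant function of $(Z_{1r},\dots,Z_{nr})$, and the second one of $(Z_{1s},\dots,Z_{ns})$. So Lemma~\ref{lem:variance} applies. By Lemma~\ref{lem:scores}, $\xi_1\to a(Z_{1r})$ and $\zeta_1\to b(Z_{1s})$ in $L^2$. Hence $\limsup_n\E[T_{rs}(\bZ)-S_{u,v}(\bZ)]^2\le c\varepsilon^2$. The same decomposition, with $a(Z_{ir})$ and $b(Z_{is})$ in place of $\xi_i$ and $\zeta_i$, gives
\begin{equation}\label{eq:smallZ}
\E[S_{a,b}(\bZ)-S_{u,v}(\bZ)]^2\le c\varepsilon^2 .
\end{equation}
Now apply Chebyshev's inequality and Proposition~\ref{prop:transfer} to the sets $\mathcal E_n:=\{\bz:|T_{rs}(\bz)-S_{u,v}(\bz)|>\eta\}$. This yields
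\begin{equation}\label{eq:smallY}
\limsup_n\Prob\big[|T_{rs}(\bY)-S_{u,v}(\bY)|>\eta\big]\le c\varepsilon/\eta .
\end{equation}

{\it Step 2: Taylor's formula.} By (\ref{eq:local}), $\bY_i=\bZ_i-n^{-1/2}\bH_n\bZ_i+O(n^{-1}\|\bZ_i\|)$. Since $\dot u$ and $\ddot u$ are bounded,
\[
u(Y_{ir})=u(Z_{ir})-n^{-1/2}\dot u(Z_{ir})(\bH_n\bZ_i)_r+O\big(n^{-1}(1+\|\bZ_i\|^2)\big)
\]
uniformly in $i$, and similarly for $v(Y_{is})$. The functions $u$ and $v$ are bounded, their increments are $O(n^{-1/2}\|\bZ_i\|)$, and $n^{-1}\sum_i\|\bZ_i\|^2=O_{\mathrm P}(1)$. Therefore
\begin{align*}
S_{u,v}(\bY)-S_{u,v}(\bZ)=&-\sum_{j=1}^k(\bH_n)_{rj}\,\cov\big(\dot u(Z_{ir})Z_{ij},\,v(Z_{is})\big)\\
&-\sum_{j=1}^k(\bH_n)_{sj}\,\cov\big(u(Z_{ir}),\,\dot v(Z_{is})Z_{ij}\big)+\oP .
\end{align*}
By the law of large numbers, each sample covariance converges to the corresponding population covariance. By independence, the limit in the first sum is zero unless $j=s$, in which case it is $\E[\dot u(Z_{1r})]\,\Cov(Z_{1s},v(Z_{1s}))$. Likewise, only $j=r$ contributes to the second sum. The last identity in (\ref{eq:parts}) then gives
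\begin{equation}\label{eq:taylor}
S_{u,v}(\bY)-S_{u,v}(\bZ)+D_{u,v}=\oP .
\end{equation}

{\it Step 3: conclusion.} The left-hand side of (\ref{eq:goal}) equals
\begin{align*}
&\big[T_{rs}(\bY)-S_{u,v}(\bY)\big]+\big[S_{u,v}(\bY)-S_{u,v}(\bZ)+D_{u,v}\big]\\
&\qquad+\big[S_{u,v}(\bZ)-S_{a,b}(\bZ)\big]+\big[D_{a,b}-D_{u,v}\big].
\end{align*}
For $\varepsilon$ small enough, the last bracket is at most $\eta$ in absolute value. By (\ref{eq:smallZ})--(\ref{eq:taylor}), the probability that the sum exceeds $4\eta$ in absolute value has upper limit at most $c\varepsilon/\eta+c\varepsilon^2/\eta^2$. The sum does not depend on $\varepsilon$, so letting $\varepsilon\to0$ proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Let $e_n(\bM)$ be the norm of the remainder in (\ref{eq:expansion}) when $\bL_n=\bM$. Let $\mathcal D_n$ be the set of possible values of $\tilde\bL_n$ within distance $cn^{-1/2}$ of $\bL$. For $\eta>0$,
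\[
\Prob[e_n(\tilde\bL_n)>\eta]\le\Prob[n^{1/2}\|\tilde\bL_n-\bL\|>c]+\#\mathcal D_n\cdot\max_{\bM\in\mathcal D_n}\Prob[e_n(\bM)>\eta].
\]
The number $\#\mathcal D_n$ stays bounded. The maximum tends to zero, by Proposition~\ref{prop:expansion} applied to a sequence of maximizers. Let $n\to\infty$, then $c\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}

Here $g=f$, so that $\psi_{rs}(\bz)=\varphi_{f_r}(z_r)(z_s-\alpha_{f_s})$. We express all densities and scores in the fixed coordinates $\bz=\bL^{-1}(\mathbf x-\bmu)$.

\smallskip
{\it The scores.} The maps $V_{\bA}w(\bz):=\det(\bI+\bA)^{1/2}w(\bz+\bA\bz)$ are isometries of $L^2(\R^k)$. As $\bA\to\mathbf 0$, we have $V_{\bA}w\to w$ for continuous compactly supported $w$, hence for all $w\in L^2(\R^k)$. The function $\ell_{\bA}\sqrt{p_{\mathbf 0}}$ is square-integrable and linear in $\bA$, and $\bA_t=\bA+O(\|\bA\|^2)$. So (\ref{eq:derivative}) gives, in $L^2(\R^k)$,
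\[
\sqrt{p_{\bA}}-\sqrt{p_{\mathbf 0}}=-\frac12\int_0^1V_{t\bA}\big(\ell_{\bA_t}\sqrt{p_{\mathbf 0}}\big)\dd t=-\frac12\ell_{\bA}\sqrt{p_{\mathbf 0}}+o(\|\bA\|).
\]
The mixing matrix $\bL(\bI+t\bH)$ corresponds to $\bA=(\bI+t\bH)^{-1}-\bI=-t\bH+O(t^2)$, so this path has score $\ell_{\bH}$. In particular, the score for $\vecd(\bL)$ in the direction $\btau$ is $\ell_{\bH}$ with $\bH=\bL^{-1}\matd(\btau)$.

The choice $\bH=\be_r\be_r'$ merely rescales $f_r$, so $z_r\varphi_{f_r}(z_r)-1\in\mathcal T$. Similarly,
\[
\sqrt{p_{\mathbf 0}}(\bz-t\be_r)-\sqrt{p_{\mathbf 0}}(\bz)=\frac12\int_0^t\varphi_{f_r}(z_r-\theta)\sqrt{p_{\mathbf 0}}(\bz-\theta\be_r)\,\dd\theta,
\]
and translations are continuous in $L^2$. The path $\bmu+t\bL\be_r$ therefore has score $\varphi_{f_r}(z_r)$, which is thus in $\mathcal T$.

\smallskip
{\it The projection.} We have
\[
\ell_{\bH}(\bz)=\sum_{r\ne s}H_{rs}\psi_{rs}(\bz)+\sum_{r\ne s}H_{rs}\alpha_{f_s}\varphi_{f_r}(z_r)+\sum_rH_{rr}\big(z_r\varphi_{f_r}(z_r)-1\big),
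\]
and the last two sums belong to $\mathcal T$. It remains to check that each $\psi_{rs}$ is orthogonal to $\mathcal T$.

Consider a nuisance path $p_t$ with score $h$, and write $\E_t$ for expectation under $p_t$. Since $p_t-p_0=(\sqrt{p_t}-\sqrt{p_0})(\sqrt{p_t}+\sqrt{p_0})$, every bounded $w$ satisfies $\E_tw=\E_0w+t\E_0[wh]+o(t)$. Let $u(z_r)$ and $v(z_s)$ be bounded, and centered under $p_0$. The coordinates of $\bz$ remain independent along the path, so $\E_t[uv]=\E_tu\,\E_tv=O(t^2)$. Hence $\E_0[uvh]=0$. This extends by density to all centered $u\in L^2(f_r)$ and $v\in L^2(f_s)$, and so $\E_0[\psi_{rs}h]=0$.

The efficient score in the direction $\btau$ is therefore $\sum_{r\ne s}H_{rs}\psi_{rs}=\btau'\bB_{\bL}'\vect\bpsi$. By (\ref{eq:clt}), the efficient information is $\bGam^*_{\bL;f}$.\qed

\subsection{Proofs of Proposition~\ref{prop:main} and Corollary~\ref{cor:cross}}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
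Put $\btau_n:=n^{1/2}\vecd(\tilde\bL_n-\bL)=O_{\mathrm P}(1)$. Both matrices have unit diagonal, so $\vect(n^{1/2}\bL^{-1}(\tilde\bL_n-\bL))=\bB_{\bL}\btau_n$. By (C1) and (C2), $\bB_{\tilde\bL_n}\to\bB_{\bL}$ and $\hat\bGam_n\to\bGam^*_{\bL;f,g}$ in probability. Corollary~\ref{cor:random} and the tightness of $\bPsi_n$ give
\[
\bDel_{\tilde\bL_n;f}=\bB_{\bL}'\vect\bPsi_n-\bGam^*_{\bL;f,g}\btau_n+\oP .
\]
On substituting this into (\ref{eq:onestep}), the terms in $\btau_n$ cancel:
\[
n^{1/2}\vecd(\hat\bL_n-\bL)=\btau_n+\hat\bGam_n^{-1}\bDel_{\tilde\bL_n;f}+\oP=(\bGam^*_{\bL;f,g})^{-1}\bB_{\bL}'\vect\bPsi_n+\oP .
\]
Together with (\ref{eq:clt}), this proves (i).

If $g=f$, then $\bGam^*_{\bL;f,g}=\bGam^*_{\bL;f}$ is symmetric, and the covariance matrix reduces to $(\bGam^*_{\bL;f})^{-1}$. The influence function is $(\bGam^*_{\bL;f})^{-1}\bB_{\bL}'\vect\bpsi$, which is the efficient one by Proposition~\ref{prop:score}. This proves (ii).
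\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cross}]
The sequence $\tilde\bL^{rs}_n$ inherits root-$n$ consistency and local asymptotic discreteness from $\tilde\bL_n$, and $n^{1/2}\bL^{-1}(\tilde\bL_n^{rs}-\tilde\bL_n)\to\be_r\be_s'$ in probability. Apply Corollary~\ref{cor:random} to both sequences and subtract. This gives $\vect(\bT_{\tilde\bL_n}-\bT_{\tilde\bL^{rs}_n})=\bG_{f,g}\vect(\be_r\be_s')+\oP$, and the claim follows from the definition of $\bG_{f,g}$.
\end{proof}

\end{document}
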